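# A short proof of the duality of orthogonal polynomials on a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Borodin's duality between the orthogonal polynomials of two dual positive weights on a finite subset of the real line. The two sides of the duality are orthogonal bases of one Euclidean space, and a single computation of scalar products forces them to coincide. The relation between the correlation kernels of the two associated ensembles follows at once.

## Introduction

Let $X\subset\mathbb R$ consist of $M+1$ points, and let $\pi$ be the monic polynomial of degree $M+1$ that vanishes on $X$. Call two positive weights $u,v$ on $X$ *dual* if $uv=1/(\pi')^2$. Borodin [Bo, Theorem 1] showed that the orthogonal polynomial of degree $i$ for $u$ then agrees on $X$, up to an explicit factor, with that of degree $M-i$ for $v$. The subject of this note is a simpler proof of that theorem.

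I know of three earlier approaches. The closest is that of [Bo], where a candidate for the dual polynomial is built by interpolation. To find its degree, all its coefficients are expressed through elementary symmetric functions and rearranged by inclusion–exclusion. The second approach goes back to de Boor and Saff [BS]; see also [VZ] and the summary in [Zh, §2]. It reverses the Jacobi matrix, and needs the three-term recurrence and the formula that recovers a weight from it. The third [BKMM] transforms a matrix Riemann–Hilbert problem that characterizes the polynomials.

The proof in §1 constructs no candidate polynomial, so there is no degree to determine. It uses no symmetric functions, recurrence relations or Riemann–Hilbert problems. We take the scalar products of the two given systems with each other, and the top coefficient of Lagrange's formula shows that they form a triangular matrix. Since both systems are orthogonal, this gives the whole theorem, including the signs and the norms.

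Both ingredients are classical. Identity (3) below is a basic property of divided differences. It underlies the duality of generalized Reed–Solomon codes [MS, Ch. 10, §8] (for the geometric version see [EP, §3]), and it is applied to the moments of self-dual weights in [GTVZ, §3]. The last step is the usual reason why a triangular orthogonal matrix is diagonal. The contribution here is only the observation that these two facts suffice, which I have not seen elsewhere.

In §2 we deduce the kernel identity and the particle–hole relation of [Bo, §2]. In §3 we recover the Krawtchouk and Hahn examples.

## 1. Duality

For $x\in X$ we write
$$
\pi'(x)=\prod_{y\in X\setminus\{x\}}(x-y),\qquad \epsilon(x)=\operatorname{sgn}\pi'(x).
$$

**Theorem 1** ([Bo, Theorem 1]). *Let $X\subset\mathbb R$ have $M+1$ points, and let $u,v$ be positive weights on $X$ with*
$$
u(x)v(x)=\frac1{\pi'(x)^2},\qquad x\in X. \tag{1}
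$$
*For $0\le i\le M$, let $P_i$ and $Q_i$ be real polynomials of degree $i$, with leading coefficients $a_i$ and $b_i$, such that*
$$
\sum_{x\in X}P_i(x)P_j(x)u(x)=\delta_{ij}p_i,\qquad
\sum_{x\in X}Q_i(x)Q_j(x)v(x)=\delta_{ij}q_i.
$$
*Scale them so that $a_ib_{M-i}=p_i$ for every $i$. Then, for $0\le i\le M$ and $x\in X$,*
$$
P_i(x)\sqrt{u(x)}=\epsilon(x)Q_{M-i}(x)\sqrt{v(x)},\qquad p_i=q_{M-i}. \tag{2}
$$

*Proof.* A polynomial $f(z)$ of degree at most $M$ equals $\sum_{x\in X}\frac{f(x)}{\pi'(x)}\prod_{y\in X\setminus\{x\}}(z-y)$, because the two agree at the $M+1$ points of $X$. Hence
$$
\sum_{x\in X}\frac{f(x)}{\pi'(x)}=\text{the coefficient of }z^M\text{ in }f(z). \tag{3}
$$

Give $\mathbb R^X$ the standard scalar product. By hypothesis, each of the families
$$
\varphi_i=P_i\sqrt u,\qquad \psi_i=\epsilon\,Q_{M-i}\sqrt v\qquad(0\le i\le M)
$$
is an orthogonal basis of $\mathbb R^X$, and $\epsilon\sqrt{uv}=1/\pi'$. For $j\le i$ the product $P_jQ_{M-i}$ has degree $M-(i-j)\le M$, so (3) gives
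$$
(\varphi_j,\psi_i)=\sum_{x\in X}\frac{P_j(x)Q_{M-i}(x)}{\pi'(x)}
=\delta_{ij}\,a_ib_{M-i}=\delta_{ij}\,p_i=(\varphi_j,\varphi_i).
$$

We show that $\psi_i=\varphi_i$ by descending induction on $i$. Assume $\psi_j=\varphi_j$ for all $j>i$, which is vacuous for $i=M$. Then for these $j$ too,
$$
(\varphi_j,\psi_i)=(\psi_j,\psi_i)=0=(\varphi_j,\varphi_i).
$$
So $\psi_i$ and $\varphi_i$ have the same scalar product with every vector of a basis, and are equal. Comparing their squared norms gives $q_{M-i}=p_i$. $\square$

## 2. Probabilistic interpretation

We keep the hypotheses and notation of §1. For $1\le m\le M$, the $m$-point *orthogonal polynomial ensemble* with weight $u$ is the probability measure
$$
\mathcal P_u^{(m)}(A)=\operatorname{const}\cdot\prod_{\substack{x,y\in A\\ x<y}}(x-y)^2\prod_{x\in A}u(x)
$$
on the $m$-element subsets $A\subset X$. Its correlation kernel is the matrix
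$$
K_u^{(m)}(x,y)=\sqrt{u(x)u(y)}\,\sum_{i=0}^{m-1}\frac{P_i(x)P_i(y)}{p_i},\qquad x,y\in X.
$$
This formula also makes sense for $m=0$ and $m=M+1$. Define $\mathcal P_v^{(m)}$ and $K_v^{(m)}$ in the same way from $v$, $Q_i$, $q_i$, and let $D$ be the diagonal matrix with entries $\epsilon(x)$.

In [Bo] the next identity is proved on the diagonal by comparing correlation functions, and off the diagonal by the Christoffel–Darboux formula. Neither step is needed.

**Theorem 2** ([Bo, Theorem 5]). *If the positive weights $u,v$ satisfy (1), then for $0\le m\le M+1$*
$$
K_u^{(m)}=D\bigl(I-K_v^{(M-m+1)}\bigr)D.
$$

*Proof.* By definition, $K_u^{(m)}$ is the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_{m-1}$, and $DK_v^{(M-m+1)}D$ is the orthogonal projection onto the span of $\psi_m,\dots,\psi_M$. Since $\psi_i=\varphi_i$, these projections add up to $I=D^2$. $\square$

The same basis shows that the holes of one ensemble are the particles of the other.

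**Proposition 3** ([Bo, Proposition 2], credited there to Borodin and Olshanski). *If the positive weights $u,v$ satisfy (1) and $A\subset X$ has $m$ elements, $1\le m\le M$, then*
$$
\mathcal P_u^{(m)}(A)=\mathcal P_v^{(M-m+1)}(X\setminus A).
$$

*Proof.* Write the orthogonal matrix $O=[\varphi_i(x)/\sqrt{p_i}]$ in block form as $\begin{pmatrix}E&F\\ G&H\end{pmatrix}$, where $E$ has rows $i<m$ and columns $x\in A$. By Vandermonde's formula, $(\det E)^2$ is proportional to $\mathcal P_u^{(m)}(A)$, with a factor independent of $A$. By the Cauchy–Binet formula its sum over all $A$ is $1$, so the two are equal.

By (2), the rows of $O$ with $i\ge m$ are the vectors $\epsilon\,Q_j\sqrt{v/q_j}$ with $j\le M-m$. The same argument therefore gives $(\det H)^2=\mathcal P_v^{(M-m+1)}(X\setminus A)$. Finally, taking determinants in
$$
\begin{pmatrix}E&F\\ G&H\end{pmatrix}
\begin{pmatrix}E^{T}&0\\ F^{T}&I\end{pmatrix}
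=\begin{pmatrix}I&F\\ 0&H\end{pmatrix}
$$
gives $\det H=\pm\det E$. $\square$

## 3. Examples

Both identities below appear in [Bo, §3], where the Hahn computation is credited to Koornwinder. The weights and normalizations are taken from [KS, 1.10 and 1.5].

Let $X=\{0,1,\dots,N\}$, so that $\pi'(x)=(-1)^{N-x}N!\big/\binom Nx$. Up to constant factors, a dual pair of weights has the form
$$
u(x)=\binom Nx r(x),\qquad v(x)=\binom Nx\frac1{r(x)},\qquad r>0,\quad r(0)=1.
$$
By (2), $P_n(x)$ is a constant multiple of $(-1)^xQ_{N-n}(x)/r(x)$ on $X$. In the examples all polynomials are normalized to equal $1$ at $x=0$, and with this normalization the constant is $1$.

**3.1. Krawtchouk polynomials.** The polynomials $K_n(x;p,N)$, $0<p<1$, correspond to $r(x)=\bigl(p/(1-p)\bigr)^x$. Replacing $p$ by $1-p$ inverts $r$. Hence
$$
K_n(x;p,N)=\left(\frac{p-1}{p}\right)^xK_{N-n}(x;1-p,N),\qquad n,x\in\{0,\dots,N\}.
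$$

**3.2. Hahn polynomials.** The polynomials $H_n(x;\alpha,\beta,N)$, with $\alpha,\beta>-1$ or $\alpha,\beta<-N$, correspond to
$$
r(x)=(-1)^x\frac{(\alpha+1)_x}{(-\beta-N)_x},\qquad (c)_x=c(c+1)\cdots(c+x-1).
$$
The substitution $(\alpha,\beta)\mapsto(-\beta-N-1,\,-\alpha-N-1)$ exchanges the two parameter ranges and inverts $r$. Hence, for $n,x\in\{0,\dots,N\}$,
$$
H_n(x;\alpha,\beta,N)=\frac{(-\beta-N)_x}{(\alpha+1)_x}\,H_{N-n}(x;-\beta-N-1,-\alpha-N-1,N).
$$
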